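\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ep}{\mathrm{E}_p}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\bm{\varepsilon}}

\title{\bf A Sharp Dependence Threshold for Optimal Trend Estimation\\ by Functional Horseshoe Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional horseshoe smoothing estimates the trend of a sequence of curves by shrinking its differences of order $k+1$. It is intended for functional time series, but its likelihood treats all errors as independent. We analyze the unmodified posterior for $T$ curves with dependent sub-Gaussian errors. We assume that the designs have asymptotically equal Gram matrices, and that the number of basis functions is small relative to the number of points per curve but large relative to $\log T$ times the norm of the error covariance. We find an explicit threshold $\kappa_k$, with $\kappa_0=2$, $\kappa_1\approx3.73$ and $\kappa_k\sim k\log4$. If dependence inflates the variance of the basis coefficients by a factor below $\kappa_k$, the posterior satisfies an oracle inequality. It then adapts to bounded variation classes of every order up to $k+1$, over a wide range of radii, at the Gaussian minimax rate and with no logarithmic loss. The threshold is sharp for every $k$: above it, there are error distributions under which the method gains nothing in rate over fitting each curve separately. For $k=0$ and positively correlated AR(1) errors, the transition occurs at correlation $1/3$. The proofs rest on a sharp inequality between the log-determinant and the degrees of freedom of an arbitrarily weighted difference smoother, which we derive from the Harnack property of dimer spectral curves.
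\end{abstract}

\section{Introduction}

Many data sets consist of curves recorded one after another, and a basic task is to separate their trend from noise. The trend may be nearly constant in some periods and change abruptly in others, so the amount of smoothing should vary over time. Wakayama and Sugasawa (2021) approached this problem by functional trend filtering. Wakayama and Sugasawa (2022) then proposed a Bayesian method, functional horseshoe smoothing (FHS), building on Carvalho et al.\ (2010) and Faulkner and Minin (2018). FHS gives each temporal difference its own scale, shared by all basis coefficients, and learns these scales from the data.

The theory accompanying FHS describes the pole and the tail of the prior and the response to one diverging jump. It does not say how accurately the trend is estimated. For scalar data, $\ell_1$ penalties attain the minimax rate under bounded variation (Mammen and van de Geer, 1997; Tibshirani, 2014). The posterior rates known to us for heavy-tailed priors on differences concern scalar piecewise constant signals with independent errors (Song and Cheng, 2020; Banerjee, 2022). Agapiou et al.\ (2025) obtained rates up to logarithmic factors for horseshoe priors on series coefficients in white noise. Mascaretti and Kowal (2026) treat differences of general order, and establish posterior propriety and properties of the shrinkage factors.

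A rate under independent errors would answer only part of the question, because the errors of a functional time series are usually correlated within and between curves. Correlation can make a data-driven smoother mistake noise for signal (Opsomer et al., 2001). In the closest work on this point, Krivobokova and Kauermann (2007) showed that a single smoothing parameter chosen by likelihood tolerates moderately misspecified correlation. FHS has about as many smoothing parameters as there are curves, and with many basis functions the likelihood overwhelms their prior. One might therefore expect it to be much more fragile.

In this work, we determine how much dependence FHS tolerates. Let $T$, $L$ and $N$ be the numbers of curves, basis functions and observations, and let $k+1$ be the order of the differences. We consider $\log T\ll L\ll N/T$, with the conditions on the design and errors given in Section~\ref{sec:ass}. Dependence is measured by a variance inflation factor $\kappa$, which equals one for independent errors of equal variance. For $\kappa$ below an explicit constant $\kappa_k$, we prove an oracle inequality for the original hierarchical model, including its priors on the global scale and the error variance. It yields adaptive minimax rates without logarithmic factors. For every $\kappa>\kappa_k$, we exhibit errors under which the total squared error is at least of order $LT$, even for a constant trend. Since $\kappa_k$ grows linearly in $k$, any finite inflation can be absorbed by raising the order of the differences, and this does not worsen the rate on classes of lower order.

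The main step is a deterministic inequality. The marginal likelihood charges a smoother its log-determinant, while noise rewards it in proportion to its degrees of freedom. We prove that, up to a boundary term, no pattern of local scales obtains degrees of freedom more cheaply than the best constant scale does. The proof places the weighted difference equation on a hexagonal lattice and uses a theorem of Kenyon et al.\ (2006) together with potential theory.

Section~\ref{sec:model} describes the model and the assumptions. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} applies them to homogeneously and heterogeneously observed data, and Section~\ref{sec:dis} discusses their scope. All proofs are in the appendices.

\section{Functional Horseshoe Smoothing with Dependent Errors}\label{sec:model}

\subsection{Settings and models}

The $t$th curve is observed at $n_t$ points, giving $\bm y_t\in\mathbb R^{n_t}$ for $t=1,\ldots,T$, and $N=\sum_tn_t$. The $n_t\times L$ matrix $\Phi_t$ contains the basis functions evaluated at these points and has rank $L$. Fix $k\ge0$ and put $m=k+1$. Let $D_j$ be the $(T-j)\times T$ matrix of $j$th forward differences, and let $D=D_m$. For coefficients $\bm b=(\bm b_1,\ldots,\bm b_T)$ with $\bm b_t\in\mathbb R^L$, differences act on the time index, and $\bm\delta_t=(D\bm b)_t$. The model of Wakayama and Sugasawa (2022) is
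\begin{equation}\label{model}
\begin{gathered}
\bm y_t\mid\bm b,\sigma\sim N(\Phi_t\bm b_t,\sigma^2I_{n_t}),\qquad
\bm\delta_t\mid\lambda_t,\tau,\sigma\sim N\big(\bm0,\sigma^2\tau^2\lambda_t^2(\Phi_t^\top\Phi_t)^{-1}\big),\\
\lambda_t\sim C^+(0,1),\qquad\tau\sim C^+(0,1),\qquad\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma),
\end{gathered}
\end{equation}
with conditional independence over $t$, fixed $a_\sigma,b_\sigma>0$, and a flat prior on the polynomial part of $\bm b$.

We stack the data into $\bm y$ and write $\Phi=\mathrm{blockdiag}(\Phi_1,\ldots,\Phi_T)$. Posterior expectation under \eqref{model} is denoted by $\Ep$, and the FHS estimate is $\widehat{\bm\mu}=\Ep[\Phi\bm b]$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Posterior distribution of the scales}

Let $w_t=\tau^2\lambda_t^2$, and let $\Pi$ be the prior of $w=(w_1,\ldots,w_{T-m})$. Define
$$
\pen_w(\bm b)=\sum_t\frac{\|\Phi_t\bm\delta_t\|^2}{w_t}=\bm b^\top\Omega_w\bm b,\qquad
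Q_w=\min_{\bm b}\big\{\|\bm y-\Phi\bm b\|^2+\pen_w(\bm b)\big\}.
$$
The minimizer $\widehat{\bm b}_w$ satisfies $\Phi\widehat{\bm b}_w=H_w\bm y$, where $H_w=\Phi(\Phi^\top\Phi+\Omega_w)^{-1}\Phi^\top$. With $\nu=N-mL+2a_\sigma$, Gaussian integration gives
\begin{equation}\label{post}
\begin{gathered}
\Phi\bm b\mid\sigma,w,\bm y\sim N(H_w\bm y,\sigma^2H_w),\qquad
\sigma^2\mid w,\bm y\sim\mathrm{IG}(\nu/2,\ b_\sigma+Q_w/2),\\
\Pi(dw\mid\bm y)\propto e^{-\ell(w)/2}(2b_\sigma+Q_w)^{-\nu/2}\,\Pi(dw).
\end{gathered}
\end{equation}
Here $\ell(w)=\log\det(I+K^{-1}C_w)$, where $C_w=\mathrm{blockdiag}\{w_t(\Phi_t^\top\Phi_t)^{-1}\}$ and $K=(D\otimes I_L)(\Phi^\top\Phi)^{-1}(D\otimes I_L)^\top$.

The corresponding quantities for a single coefficient are defined for all $w\in[0,\infty)^{T-m}$. With $W=\diag(w)$, they are
\begin{gather*}
S_w=I-D^\top(DD^\top+W)^{-1}D,\\
\Lambda(w)=\log\frac{\det(DD^\top+W)}{\det(DD^\top)},\qquad
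d(w)=\tr\{W(DD^\top+W)^{-1}\}.
\end{gather*}
For positive $w$, $S_w=(I+D^\top W^{-1}D)^{-1}$ is a weighted difference smoother. Its degrees of freedom are $\tr S_w=d(w)+m$.

\subsection{Assumptions on the data}\label{sec:ass}

We regard \eqref{model} as a working model. The data are $\bm y=\bm\mu+\eps$, where $\bm\mu\in\mathbb R^N$ is the true trend at the sampling points and need not lie in the span of the basis. The errors have mean zero and covariance $\Gamma$. Limits are taken as $T\to\infty$ with $k$ fixed. The design, $L$, $\bm\mu$ and $\Gamma$ may depend on $T$.

\begin{itemize}
\item[(A1)] $LT/N\to0$, and $\max_t\|G^{-1/2}\Phi_t^\top\Phi_tG^{-1/2}-I_L\|\to0$ for some positive definite matrices $G=G_T$.
\item[(A2)] $\eps=\Psi\bm\xi$ for a deterministic matrix $\Psi$, where $\bm\xi$ has independent entries with mean zero, variance one and uniformly bounded sub-Gaussian norms. Moreover, $\tr\Gamma/N\to1$ and $\|\Gamma\|\log T/L\to0$.
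\end{itemize}
The condition $\tr\Gamma/N\to1$ only fixes the unit of measurement, and the procedure does not use it. Assumption (A2) implies $L/\log T\to\infty$.

To measure dependence, define the $T\times T$ matrix $\Gamma_0$ and the \emph{variance inflation factor} $\kappa$ by
$$
(\Gamma_0)_{st}=\frac1L\E\big[\eps_s^\top\Phi_sG^{-1}\Phi_t^\top\eps_t\big],\qquad
\kappa=\limsup_{T\to\infty}\|\Gamma_0\|.
$$
Thus $\Gamma_0$ is the temporal covariance of the standardized basis coefficients of the errors, averaged over the basis. If $\Gamma=I$, then $\kappa=1$.

\section{Theoretical properties of the model}\label{sec:theory}

We first define the threshold. For $x>0$ and $a(\omega)=\{2\sin(\omega/2)\}^{2m}$, let
$$
\bar\Lambda(x)=\frac1\pi\int_0^\pi\log\Big(1+\frac x{a(\omega)}\Big)d\omega,\qquad
\bar d(x)=\frac1\pi\int_0^\pi\frac{x}{x+a(\omega)}\,d\omega,\qquad
\kappa_k=\inf_{x>0}\frac{\bar\Lambda(x)}{\bar d(x)}.
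$$
The two integrals are the limits of $\Lambda(w)/T$ and $d(w)/T$ for constant weights $w_t=x$.

\begin{proposition}\label{prop:val}
$(i)$ $\kappa_0=2$ and $\kappa_1=\min_{u>0}2u(2\coth u-\tanh u)\approx3.729$.

$(ii)$ $\bar\Lambda(x)/\bar d(x)\to2m$ as $x\to0$. For $k\ge1$, $\kappa_k<2m$ and the infimum is attained.

$(iii)$ $m\log4\le\kappa_k\le(1+1/m)\{m\log4+\log(m+1)\}$.
\end{proposition}

Although $\kappa_k$ is defined through constant weights, it controls all weights.

\begin{theorem}\label{thm:ineq}
For every $k\ge0$, $T>m$ and $w\in[0,\infty)^{T-m}$,
$$
\Lambda(w)\ \ge\ \kappa_k\,d(w)-m^2\log(4T).
$$
The constant $\kappa_k$ cannot be increased, even if the last term is replaced by any $o(T)$ sequence.
\end{theorem}

Comparing eigenvalues one at a time gives only $\Lambda\ge d$, which leaves no margin even for independent errors. The larger constant comes from the ordering in time, which forces the eigenvalues to be spread out for every choice of weights.

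Next, we consider estimation. Our benchmark is the best balance of approximation error, roughness and complexity over all patterns of local smoothing:
$$
\cR(\bm\mu)=\inf_{\bm b,\ w\ge0}\big\{\|\bm\mu-\Phi\bm b\|^2+\pen_w(\bm b)+L\Lambda(w)\big\},
$$
with $0/0=0$. For fixed $w$, this is an analogue of the concentration function of a Gaussian prior (van der Vaart and van Zanten, 2008).

\begin{theorem}\label{thm:oracle}
Assume {\rm(A1)}, {\rm(A2)} and $\kappa<\kappa_k$. There is a constant $C$, depending only on $k$ and $\kappa$, such that for every sequence of trends with $\cR(\bm\mu)=o(N)$,
$$
\|\widehat{\bm\mu}-\bm\mu\|^2\le\Ep\|\Phi\bm b-\bm\mu\|^2\le C\{\cR(\bm\mu)+L\log T\}
$$
with probability tending to one.
\end{theorem}

Since the sequence is arbitrary, the statement is uniform over any classes on which $\sup\cR=o(N)$. To obtain explicit rates, write $\|\bm v\|_G^2=\bm v^\top G\bm v$ and define
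$$
\mathcal B_j(V)=\Big\{\Phi\bm b:\ \sum_t\|(D_j\bm b)_t\|_G\le V\Big\},\qquad
J=\Big(\frac{T^{2j-1}V^2}{L}\Big)^{1/(2j+1)}.
$$
These are the bounded variation classes associated with functional trend filtering. They allow jumps when $j=1$ and kinks when $j=2$.

\begin{corollary}\label{cor:rate}
Assume {\rm(A1)}, {\rm(A2)} and $\kappa<\kappa_k$. Let $1\le j\le k+1$ and $\log T\le J\le T$.

$(i)$ Uniformly over $\bm\mu\in\mathcal B_j(V)$, $\Ep\|\Phi\bm b-\bm\mu\|^2\le CLJ$ with probability tending to one.

$(ii)$ Suppose that the errors are Gaussian and the eigenvalues of $\Gamma$ are bounded away from zero. Then there is $c>0$ such that, for large $T$, every estimator has squared error at least $cLJ$ with probability at least $c$ at some $\bm\mu\in\mathcal B_j(V)$.
\end{corollary}

Thus FHS attains the minimax rate without knowing $j$, $V$ or $\Gamma$. Under the usual scaling $V\asymp(N/T)^{1/2}T^{1-j}$, the error per observation is of order $(L/N)^{2j/(2j+1)}$. The rate does not deteriorate when $k+1>j$. By Proposition~\ref{prop:val}$(iii)$, any $k$ with $k+1\ge j$ and $(k+1)\log4>\kappa$ is therefore sufficient.

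For the converse, let $f\ge0$ be a fixed continuous function on $[0,\pi]$. Let $\mathcal T(f)$ be the $T\times T$ matrix with entries $\pi^{-1}\int_0^\pi\cos\{(s-t)\omega\}f(\omega)\,d\omega$.

\begin{theorem}\label{thm:fail}
Assume {\rm(A1)}, {\rm(A2)} and $\|\Gamma_0-\mathcal T(f)\|\to0$. Suppose that, for some $x>0$,
\begin{equation}\label{failcond}
\frac1\pi\int_0^\pi\frac{xf(\omega)}{x+a(\omega)}\,d\omega>\bar\Lambda(x).
\end{equation}
Then there is $c>0$ such that, for every sequence of trends with $\cR(\bm\mu)=o(LT)$,
$$
\|\widehat{\bm\mu}-\bm\mu\|^2\ge cLT
$$
with probability tending to one. Condition \eqref{failcond} holds if $f$ is a constant larger than $\kappa_k$, and also if $f(0)>2(k+1)$.
\end{theorem}

Fitting each curve separately by least squares already has error of order $LT$. The failure is not confined to unfavorable trends. It occurs for every trend for which the bound in Theorem~\ref{thm:oracle} is $o(LT)$, including a constant trend in the span of the basis.

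\section{Examples}\label{sec:ex}

\subsection{Homogeneously observed data}

Suppose that all curves share a grid of $n$ points and $\log T\ll L\ll n$. Let the errors at different grid points be independent copies of a stationary Gaussian series with variance one and nonnegative summable autocorrelations $\rho_h$. Then (A1) and (A2) hold, and $\Gamma_0=\mathcal T(f)$ with $f(\omega)=1+2\sum_{h\ge1}\rho_h\cos h\omega$. Hence $\kappa=f(0)$ is the long-run variance.

For $k=0$, Theorem~\ref{thm:oracle} applies when the long-run variance is below $2$, and Theorem~\ref{thm:fail} applies when it is above $2$. For AR(1) errors with coefficient $\rho\ge0$, we have $\kappa=(1+\rho)/(1-\rho)$, so the transition is at $\rho=1/3$. For $k=1$, the theorems give the optimal rate for $\rho\le0.57$ and failure for $\rho>0.6$. For instance, let $\rho=1/2$ and consider $\mathcal B_1(V)$ with $\log T\le J=o(T)$. Then $k=0$ fails while $k=1$ attains the optimal rate, although this class contains trends with jumps.

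\subsection{Heterogeneously observed data}

Assumption (A1) allows the sampling points to vary over time. For example, suppose that each curve has $n$ points drawn independently from one distribution, and that the orthonormalized basis has sum of squares $O(L)$ uniformly on the domain. If $n\gg L\log(LT)$, the matrix Chernoff bound (Tropp, 2012) gives (A1) in probability.

For any design satisfying (A1), let the curves be independent, each with a smooth random deviation in addition to white noise:
$$
\eps_t\sim N(\bm0,\ I_{n_t}+\Phi_tG^{-1/2}\Sigma G^{-1/2}\Phi_t^\top),\qquad
\frac{\tr\Sigma}L\to\gamma,\qquad\frac{(1+\|\Sigma\|)\log T}{L}\to0.
$$
Then (A2) holds and $\|\Gamma_0-(1+\gamma)I\|\to0$. For every $k$, Theorem~\ref{thm:oracle} applies if $1+\gamma<\kappa_k$, and Theorem~\ref{thm:fail} applies if $1+\gamma>\kappa_k$. This shows that the threshold is sharp at every order.

\section{Discussion}\label{sec:dis}

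Under (A1) and (A2), FHS with its default priors is an adaptive, rate-optimal trend estimator as long as the variance inflation stays below $\kappa_k$. The results also give the order $k$ a second role. Besides describing the smoothness of the trend, it determines how much unmodeled dependence the method can absorb. The constants in our bounds depend on $k$, so this does not imply that a very high order is preferable in a small sample.

Several questions are not settled here. We do not treat fixed $L$, sparsely sampled curves, the boundary case $\kappa=\kappa_k$, data-driven choice of $L$ and $k$, or the coverage of credible sets. For $k\ge1$, the threshold is sharp over all errors with a given $\kappa$. For a particular nonconstant spectrum our two conditions can leave a gap, as the AR(1) example shows.

\vspace{1cm}
\appendix
\begin{center}{\large\bf Appendices}\end{center}

\noindent Positive constants $c$ and $C$ do not depend on $T$ and may change from line to line. We write $|w|_0$ for the number of nonzero weights.

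\section*{Appendix 1: Properties of weighted difference smoothers}

Let $A$ be the $m$th power of the operator $g(t)\mapsto2g(t)-g(t-1)-g(t+1)$ on sequences indexed by $\mathbb Z$. For $z\ne0$, let $A_z$ be the $T\times T$ matrix by which $A$ acts on sequences with $g(t+T)=zg(t)$. Then $A_z^\top=A_{1/z}$, and the leading block of $A_z$ of size $T-m$ is $DD^\top$. For $|z|=1$, $A_z$ is Hermitian. Its eigenvectors are $(e^{i\omega t})_t$ with $e^{i\omega T}=z$, and its eigenvalues are $a(\omega)\le4^m$. We will use the fact that a leading block of the inverse of a positive definite matrix dominates the inverse of the leading block.

\begin{lemma}\label{lem:basic}
$(i)$ $\Lambda$ is increasing, concave and subadditive, and $d\le\Lambda$. For $c\ge1$, $\Lambda(cw)\le c\Lambda(w)$ and $\Lambda(cw)\le\Lambda(w)+|w|_0\log c$.

$(ii)$ $\sum_t\log(1+w_t)\le\Lambda(w)+|w|_0\log4^m$.

$(iii)$ $0\le\log\det(DD^\top)\le m^2\log T$.

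$(iv)$ Put $\theta=T^{2m-1}\sum_tw_t$. Then $\Lambda(w)\le C\theta^{1/(2m)}$. For every real $r>0$ with $r\ge|w|_0$, also $\Lambda(w)\le Cr\log(2+\theta/r^{2m})$.
\end{lemma}

\begin{proof}
We have $\Lambda=\sum_i\log(1+\rho_i)$ and $d=\sum_i\rho_i/(1+\rho_i)$, where the $\rho_i$ are the $|w|_0$ nonzero eigenvalues of $(DD^\top)^{-1}W$. This and the standard properties of $X\mapsto\log\det(I+X)$ on positive semidefinite matrices give $(i)$. Part $(ii)$ follows from $DD^\top\preceq4^mI$.

For $(iii)$, the determinant is a positive integer. Place the first rows of $I,D_1,\ldots,D_{m-1}$ above $D$. The result is unit lower triangular, and the first $m$ columns of its inverse form the matrix $X$ with entries $\binom{t-1}{j}$, $0\le j<m$. Jacobi's complementary minor identity and Hadamard's inequality give $\det(DD^\top)=\det(X^\top X)\le\prod_{j<m}T^{2j+1}=T^{m^2}$.

For $(iv)$, pad $W$ with zeros to size $T$. The fact about leading blocks gives $\Lambda(w)\le\log\det(I+A_{-1}^{-1/2}WA_{-1}^{-1/2})$. In the eigenbasis of $A_{-1}$, every diagonal entry of $W$ equals $\theta T^{-2m}$. Hadamard's inequality yields
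$$
\Lambda(w)\le\sum_{j=1}^T\log\Big(1+\frac{\theta T^{-2m}}{a(\pi(2j-1)/T)}\Big)\le2\sum_{j\ge1}\log(1+\theta j^{-2m})\le C\theta^{1/(2m)}.
$$
Apply this to $w/c$ with $c=2+\theta/r^{2m}$, and use $(i)$, to obtain the second bound.
\end{proof}

The next lemma writes every smoother as an average of sparse ones. Tilting a sample by a determinant to make the inverse unbiased is an idea from volume sampling (Derezi\'nski et al., 2018, 2020).

\begin{lemma}\label{lem:thin}
For every $w\ge0$ and $\eta\in(0,1]$, there is a random $w'\ge0$ such that
$$
\E S_{w'}=S_w,\qquad\E|w'|_0\le(1+\eta)d(w),\qquad\E w'\le(1+1/\eta)w.
$$
\end{lemma}

\begin{proof}
Let $p_t=w_t\{(DD^\top+W)^{-1}\}_{tt}\in[0,1)$, so that $\sum_tp_t=d(w)$. Independently over $t$, set $w'_t=w_t/(\eta p_t)$ with probability $\eta p_t$, and $w'_t=0$ otherwise. The determinant and the adjugate of $DD^\top+W'$ are affine in each $w'_t$, so their expectations are their values at $w$. Now tilt the law by the density $\det(DD^\top+W')/\det(DD^\top+W)$. Under the tilted law, $\E(DD^\top+W')^{-1}=(DD^\top+W)^{-1}$, which is the first claim. By the matrix determinant lemma, the tilted probability of $w'_t\ne0$ is $\eta p_t(1-p_t+1/\eta)\le(1+\eta)p_t$. This gives the other two claims.
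\end{proof}

\section*{Appendix 2: Proofs of Proposition \ref{prop:val} and Theorem \ref{thm:ineq}}

\begin{proof}[Proof of Proposition \ref{prop:val}]
$(i)$ Note that $\bar d(x)=x\bar\Lambda'(x)$. Jensen's formula gives, for complex $c$,
$$
\frac1\pi\int_0^\pi\log|2-2\cos\omega+c|\,d\omega=\operatorname{Re}\operatorname{arccosh}(1+c/2),
$$
and in particular $\int_0^\pi\log a=0$. For $m=1$ and $x=4\sinh^2u$, we get $\bar\Lambda=2u$ and $\bar d=\tanh u$. For $m=2$ and $\sqrt x=2\sinh u\tanh u$, taking $c=i\sqrt x$ gives $\bar\Lambda=2u$ and $\bar d=(2\coth u-\tanh u)^{-1}$.

$(ii)$ Substitute $s=2\sin(\omega/2)$, let $p(s)=(1-s^2/4)^{-1/2}$, and integrate by parts on $[0,1]$. As $x\to0$,
$$
\pi(\bar\Lambda-2m\bar d)=\int_0^2\frac{d}{ds}\{s\log(1+xs^{-2m})\}\,p(s)\,ds
=O(x)-\int_0^1s\log(1+xs^{-2m})\,p'(s)\,ds.
$$
Since $p'(s)\asymp s$, the last integral is $O(x)$ for $m=1$ and of exact order $x^{3/(2m)}\gg x$ for $m\ge2$. Also $\bar d\asymp x^{1/(2m)}$. Hence the ratio tends to $2m$, and does so from below when $m\ge2$. It diverges as $x\to\infty$, so the infimum is attained when $m\ge2$.

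$(iii)$ For the upper bound, take $x=m4^m$. Then $\bar\Lambda=\pi^{-1}\int_0^\pi\log(a+x)\le\log\{(m+1)4^m\}$ and $\bar d\ge m/(m+1)$. For the lower bound, a standard logistic variable $X$ satisfies $\log(1+e^y)=\E(y+X)_+$ and $e^y/(1+e^y)=P(y+X>0)$. It therefore suffices to show $\int_0^\pi\log^+(x/a)\ge\theta m\log4$ for every $x$, where $\theta$ is the length of $\{\omega\in[0,\pi]:a(\omega)<x\}$. The left side is at least
$$
2m\theta\int_0^1\log\frac{\sin(\theta/2)}{\sin(u\theta/2)}\,du.
$$
This integral decreases in $\theta$ and equals $\log2$ at $\theta=\pi$.
\end{proof}

Before proving Theorem~\ref{thm:ineq}, we state the result on dimers that we use. Give positive weights to the edges of the hexagonal lattice, invariant under a rank two lattice of translations preserving its bipartition. Let $P(z_1,z_2)$ be the determinant of the weighted adjacency operator from black to white vertices, restricted to functions that are multiplied by $z_1$ and $z_2$ under the two generating translations. Kenyon et al.\ (2006, Theorem 5.1) proved that $P=0$ is a Harnack curve; see also Kenyon and Okounkov (2006). By Mikhalkin and Rullg\aa rd (2001, Theorem 1), if the Newton polygon of $P$ has positive area, this implies the following.
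\begin{itemize}
\item[(H)] For all $r_1,r_2>0$, $P$ has at most two zeros with $|z_1|=r_1$ and $|z_2|=r_2$.
\end{itemize}

In the next lemma, $w_1,\ldots,w_T>0$ are extended periodically, $W$ is $T\times T$, and $\lambda$ is a complex spectral parameter. Let $\mathsf n$ be the counting measure of the nonnegative $m$th roots of the eigenvalues of $W^{-1}A_z$, averaged uniformly over $|z|=1$. It has mass $T$ and bounded support, and $\mathsf n(\{0\})=0$.

\begin{lemma}\label{lem:root}
The function $\log v$ is $\mathsf n$-integrable, and
$$
u(\zeta):=\int\log|1-\zeta/v|\,\mathsf n(dv)\ge0\qquad\text{for all }\zeta\ge0.
$$
\end{lemma}

For $m=1$, this is the nonnegativity of the Lyapunov exponent in the formula of Thouless (1972). The lemma says that the $m$th roots of the spectrum obey the same constraint at every order.

\begin{proof}
\textbf{Step 1: Floquet multipliers.}
Let $\nabla g(t)=g(t+\frac12)-g(t-\frac12)$ and $g_i=\nabla^ig$, which is defined on $\mathbb Z+i/2$. The equation $Ag(t)=\lambda w_tg(t)$ is equivalent to
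\begin{equation}\label{system}
\nabla g_i=g_{i+1}\quad(0\le i\le2m-2),\qquad\nabla g_{2m-1}(t)=(-1)^m\lambda w_tg_0(t).
\end{equation}
Updating the odd and even components alternately over one period gives a $2m\times2m$ monodromy matrix $\mathsf M(\lambda)$. It is a product of the elementary matrices $I+E_{i,i+1}$ and $I+(-1)^m\lambda w_tE_{2m-1,0}$, and each of them occurs. Order its eigenvalues as $|z_1|\ge\cdots\ge|z_{2m}|>0$, and put $U_j(\lambda)=\log|z_1\cdots z_j|$ and $U_0=0$. Each $U_j$ is continuous on $\mathbb C$, and $j\mapsto U_j(\lambda)$ is concave.

Impose $g_i(t+T)=zg_i(t)$ in \eqref{system}, and compute the determinant of the resulting finite system by eliminating either along $i$ or along $t$. This shows that $\det(A_z-\lambda W)$ and $\det(zI-\mathsf M(\lambda))$ agree up to a sign and a power of $z$. Since $A_z^\top=A_{1/z}$, the multiset $\{z_j\}$ is invariant under inversion. Thus $|z_m|\ge1\ge|z_{m+1}|$, and Jensen's formula gives
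\begin{equation}\label{jensen}
\frac1{2\pi}\int_0^{2\pi}\log|\det(A_{e^{i\varphi}}-\lambda W)|\,d\varphi=U_m(\lambda).
\end{equation}
The matrix $\mathsf M(0)$ is unipotent, so $U_m(0)=0$. Hence $\log v$ is integrable, and
\begin{equation}\label{rootsum}
U_m(\lambda)=\sum_{\zeta^m=\lambda}u(\zeta),
\end{equation}
where $u$ is defined for complex $\zeta$ by the same integral.

The function $u$ is harmonic off $[0,\infty)$ and satisfies $u(\bar\zeta)=u(\zeta)$. By \eqref{rootsum}, it is continuous at every $\zeta>0$. At the origin, $\limsup u\le0$ by dominated convergence, and \eqref{rootsum} then gives continuity there as well. Finally, $u(\zeta)-T\log|\zeta|$ is bounded near infinity.

\textbf{Step 2: For $1\le j<m$, $U_j$ is harmonic off the ray $R_j=\{\lambda\in\mathbb R:(-1)^{m-j}\lambda\ge0\}$.}
First let $\lambda$ be real and outside $R_j$, so that $(-1)^{j-1}(-1)^m\lambda>0$. The $j$th compound matrix of each elementary factor is then the identity plus a nonnegative matrix. That matrix moves one element of a $j$-subset of $\mathbb Z/2m\mathbb Z$ to the vacant position preceding it. These moves connect all $j$-subsets, so the $j$th compound of $\mathsf M(\lambda)$ is primitive. By the Perron--Frobenius theorem, its eigenvalue $z_1\cdots z_j$ is simple and strictly dominant. Hence $U_j$ is harmonic near $\lambda$.

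Now let $\lambda\notin\mathbb R$. Extend a solution of \eqref{system} to all $i\in\mathbb Z$ by $g_{i+2m}=(-1)^m\lambda g_i$, and set $\tilde g_i(t)=(-1)^{t-i/2}g_i(t)$. Then $\tilde g_{i+2m}=\lambda\tilde g_i$ and
$$
\tilde g_i(t+\tfrac12)+\tilde g_i(t-\tfrac12)+c_{i,t}\,\tilde g_{i+1}(t)=0,
$$
where $c_{i,t}=w_t$ if $i\equiv-1\pmod{2m}$ and $c_{i,t}=1$ otherwise. The unknowns are the vertices of a triangular lattice, and the equations are its triangles of one orientation. Their incidence graph is the hexagonal lattice, with positive weights of periods $T$ in $t$ and $2m$ in $i$. Its polynomial satisfies $P((-1)^Tz,\lambda)=\det(A_z-\lambda W)$ up to a monomial factor. The right side contains $z^m$, $z^{-m}$ and $\lambda^T$, so (H) applies.

If $\mathsf M(\lambda)$ had distinct eigenvalues $z,z'$ of equal modulus, then $(z,\lambda)$, $(z',\lambda)$ and their complex conjugates would give four distinct zeros on one torus. This contradicts (H), so distinct eigenvalues have distinct moduli. Outside a finite set of $\lambda$, the eigenvalues are locally analytic with constant multiplicities, and so $U_j$ is harmonic. The finite set is removable because $U_j$ is continuous.

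\textbf{Step 3: Comparison.}
For $0\le j\le m$, let $\widetilde U_j(\lambda)$ be the sum of $u(\zeta)$ over the $j$ roots of $\zeta^m=\lambda$ with the largest $|\arg\zeta|\in[0,\pi]$. Ties occur only between conjugate roots, so $\widetilde U_j$ is well defined and continuous. For $1\le j<m$, the $j$th and $(j+1)$th roots tie exactly when $\lambda\in R_j$. Hence $\widetilde U_j$ is harmonic off $R_j$, and $2\widetilde U_j=\widetilde U_{j-1}+\widetilde U_{j+1}$ on $R_j$.

Put $h_j=U_j-\widetilde U_j$, so that $h_0=h_m=0$. Concavity gives $U_j\ge(j/m)U_m$, and $\widetilde U_j-(j/m)U_m$ is bounded by Step 1. Thus $\iota_j=\inf_{\mathbb C}h_j$ is finite. For $1\le j<m$, $h_j$ is continuous, bounded below and harmonic off $R_j$. The extended maximum principle (Ransford, 1995, Theorem 3.6.9), which permits the single exceptional boundary point $\infty$, gives $\iota_j=\inf_{R_j}h_j$. On $R_j$ we have $2h_j\ge h_{j-1}+h_{j+1}$, and therefore $2\iota_j\ge\iota_{j-1}+\iota_{j+1}$. A concave sequence with $\iota_0=\iota_m=0$ is nonnegative. For $\zeta>0$ and $\lambda=\zeta^m$, we conclude that
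$$
u(\zeta)=U_m(\lambda)-\widetilde U_{m-1}(\lambda)\ge U_m(\lambda)-U_{m-1}(\lambda)=\log|z_m|\ge0.\qedhere
$$
\end{proof}

The second lemma converts this constraint into the desired inequality. Its use of a mixture of equilibrium measures follows Buyarov and Rakhmanov (1999).

\begin{lemma}\label{lem:dual}
Let $\psi(v)=\log(1+v^{-m})-\kappa_k/(1+v^m)$. There is a finite positive measure $\beta$ on $[0,\infty)$, with $\int\log(1+\zeta)\,\beta(d\zeta)<\infty$, such that
$$
\psi(v)\ge\chi(v):=\int\log|1-\zeta/v|\,\beta(d\zeta)\qquad\text{for all }v>0.
$$
\end{lemma}

\begin{proof}
For $m=1$, the Poisson formula gives $\log(1+c^2/v)=\frac2\pi\int_0^\infty\log|1-s^2/v|\,\frac{c\,ds}{c^2+s^2}$ for $c>0$. Applying $1-c\,\partial_c$ at $c=1$ yields $\psi(v)=\frac4\pi\int_0^\infty\log|1-s^2/v|\,(1+s^2)^{-2}ds$, as required.

Let $m\ge2$ and $B(y)=\bar\Lambda(e^y)-\kappa_k\bar d(e^y)\ge0$. By Proposition~\ref{prop:val}$(ii)$, there is $y_*$ with $B(y_*)=B'(y_*)=0$, and $B(y)>0$ for all sufficiently negative $y$.

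\textbf{Step 1: $B''\ge0$ on $[y_*,\infty)$.}
Let $p$ be the logistic density. For uniform $\omega\in[0,\pi]$, the density of $\log a(\omega)$ is $q(y)=(\pi m)^{-1}(4e^{-y/m}-1)^{-1/2}$ on $y<m\log4$. We have $B''=(p-\kappa_kp')*q$. Truncating $q$ at $c<m\log4$ and integrating by parts shows that $B''$ is the pointwise limit, as $c\uparrow m\log4$, of
$$
p*\big\{(q-\kappa_kq')1_{(-\infty,c]}+\kappa_kq(c)\,\delta_c\big\},
$$
where $\delta_c$ is a point mass. Since $q'/q=\{2m(1-e^{y/m}/4)\}^{-1}$ is increasing, the measure in braces has at most two sign changes. The logistic density is a P\'olya frequency function, so convolution with it does not increase the number of sign changes (Karlin, 1968). Hence $B''$ has at most two.

Both $B$ and $B'$ vanish at $-\infty$ and at $y_*$, and $B$ is positive somewhere in between. So $B'$ takes a positive value and later a negative value before $y_*$. Thus $B''$ takes the signs $+,-,+$ in this order before $y_*$, and it cannot be negative afterwards.

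\textbf{Step 2: Construction of $\beta$.}
Let $\alpha_r$ be the arcsine law, with density $\pi^{-1}\{v(r-v)\}^{-1/2}$ on $(0,r)$. Its potential $\int\log|v-\zeta|\,\alpha_r(d\zeta)$ equals $\log(r/4)$ on $[0,r]$ and has derivative $\{v(v-r)\}^{-1/2}$ for $v>r$. The substitution $v=r\sin^2(\omega/2)$ gives $\int\psi\,d\alpha_r=B(m\log(4/r))$. Define
$$
h(v)=m+v\psi'(v)=m+m\frac{(\kappa_k-1)v^m-1}{(1+v^m)^2},\qquad
M(r)=\int h\,d\alpha_r=m-mB'\big(m\log(4/r)\big),
$$
and let $r_*=4e^{-y_*/m}$. The function $M$ is smooth on $[0,\infty)$, with $M(0)=h(0)=0$ and $M(r_*)=m$. By Step 1, $M'\ge0$ on $[0,r_*]$. Therefore $\beta=\int_0^{r_*}\alpha_rM'(r)\,dr$ is a positive measure of mass $m$ on $[0,r_*]$, and
$$
\chi'(v)=-\frac mv+\frac1{\sqrt v}\int_0^{\min(v,r_*)}\frac{M'(r)}{\sqrt{v-r}}\,dr
$$
is continuous for $v>0$.

Abel inversion of $M(r)=\int h\,d\alpha_r$ gives $\int_0^vM'(r)(v-r)^{-1/2}dr=h(v)/\sqrt v$. Hence $\chi'=\psi'$ on $(0,r_*]$. Both functions have integral zero against $\alpha_{r_*}$: for $\psi$ this is $B(y_*)=0$, and for $\chi$ it holds because the potential of $\alpha_{r_*}$ is constant on $[0,r_*]$. Thus $\chi=\psi$ on $(0,r_*]$.

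\textbf{Step 3: The inequality beyond $r_*$.}
For $v\ge r_*$, the function $v\chi'(v)=\sum_{i\ge1}v^{-i}\int\zeta^i\beta(d\zeta)$ is positive and log-convex in $\log v$. The function $v\psi'(v)=m\{(\kappa_k-1)v^m-1\}/(1+v^m)^2$ agrees with it at $r_*$. It is therefore positive on $[r_*,\infty)$, and it is log-concave in $\log v$ there. So $\log(\psi'/\chi')$ is concave in $\log v$ and vanishes at $r_*$. Consequently, once $\psi'-\chi'$ is negative, it stays negative. Since $\psi-\chi$ vanishes at $r_*$ and at infinity, it is nonnegative in between.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
By continuity, we may assume $w>0$. Append $m$ weights equal to $\eta>0$, and call the resulting $T\times T$ matrix $W_\eta$. Lemmas~\ref{lem:root} and~\ref{lem:dual} give $\int\psi\,d\mathsf n\ge\int u\,d\beta\ge0$. Here Fubini's theorem applies because $\log|1-\zeta/v|\le\log(1+\zeta)+\log(1+1/v)$. By \eqref{jensen} at $\lambda=0$, the average of $\log\det A_z$ is zero. The inequality therefore reads
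$$
\frac1{2\pi}\int_0^{2\pi}\Big[\log\det(A_{e^{i\varphi}}+W_\eta)-\kappa_k\tr\{W_\eta(A_{e^{i\varphi}}+W_\eta)^{-1}\}\Big]d\varphi\ge0.
$$
The leading block of $A_{e^{i\varphi}}+W_\eta$ is $DD^\top+W$. So the trace is at least $d(w)$, and by Fischer's inequality the determinant is at most $(4^m+\eta)^m\det(DD^\top+W)$. Let $\eta\to0$ and apply Lemma~\ref{lem:basic}$(iii)$ to obtain the stated bound.

For constant weights, Szeg\H o's theorem and Lemma~\ref{lem:basic}$(iii)$ give
\begin{equation}\label{szego}
\Lambda(x\bm1)/T\to\bar\Lambda(x),\qquad d(x\bm1)/T\to\bar d(x).
\end{equation}
This proves that the constant is sharp.
\end{proof}

\section*{Appendix 3: Proofs of Theorems \ref{thm:oracle} and \ref{thm:fail} and Corollary \ref{cor:rate}}

Replacing $\Phi_t$ by $\Phi_tG^{-1/2}$ and $\bm b_t$ by $G^{1/2}\bm b_t$ does not change the model, so we take $G=I_L$. Then every $\Phi_t^\top\Phi_t$ lies between $(1-o(1))I$ and $(1+o(1))I$. By Lemma~\ref{lem:basic}$(i)$, uniformly in $w>0$,
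\begin{equation}\label{compare}
\ell(w)=(1+o(1))L\Lambda(w),\qquad H_w=(1+o(1))\,\Phi(S_w\otimes I_L)\Phi^\top,
\end{equation}
where the second relation means two-sided bounds in the semidefinite order. In both theorems $\kappa$ is finite.

We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013) in the following form. For $M\succeq0$ and $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{hw}
|\eps^\top M\eps-\tr(M\Gamma)|\le C\Big\{\sqrt{\|M\|\|\Gamma\|\tr(M\Gamma)\,x}+\|M\|\|\Gamma\|x\Big\}.
\end{equation}
In particular, $\|\eps\|^2/N\to1$ in probability.

\begin{lemma}\label{lem:noise}
For each $\kappa'>\kappa$, with probability tending to one, $\eps^\top H_w\eps\le\kappa'L\{d(w)+m\}$ for all $w>0$.
\end{lemma}

\begin{proof}
For $B\subset\{1,\ldots,T-m\}$, let $P_B$ be the orthogonal projection onto $\{g:(Dg)_t=0\text{ for }t\notin B\}$. It has rank $|B|+m$. The form $\eps^\top\Phi(P_B\otimes I)\Phi^\top\eps$ has mean $L\tr(P_B\Gamma_0)$. Apply \eqref{hw} with $x=3(|B|+m)\log T$. By (A2), all these forms are at most $(\kappa+o(1))L(|B|+m)$, except with probability at most $2T^{-3}(1+T^{-3})^T\to0$.

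If $w'$ has support $B$, then $DS_{w'}=W'(DD^\top+W')^{-1}D$ vanishes in the rows outside $B$. Since $0\preceq S_{w'}\preceq I$, this implies $S_{w'}\preceq P_B$. Average over the weights in Lemma~\ref{lem:thin}, with $\eta$ small, and use \eqref{compare}.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $R=\cR(\bm\mu)+L\log T$. For large $T$, there are $\bm b^*$ and $w^*\ge0$ such that $(D\bm b^*)_t=0$ whenever $w^*_t=0$, and
$$
\|\bm\mu-\Phi\bm b^*\|^2+\pen_{w^*}(\bm b^*)+L\Lambda(w^*)+L|w^*|_0\le CR.
$$
\end{lemma}

\begin{proof}
Choose $(\bm b,w)$ whose value in the definition of $\cR$ is at most $R$, and apply Lemma~\ref{lem:thin} with $\eta=1$. By Lemma~\ref{lem:basic}$(i)$ and Jensen's inequality,
$$
\E\big[\bm b^\top\{(I-S_{w'})\otimes I\}\bm b+L\Lambda(w')+L|w'|_0\big]\le\sum_t\frac{\|\bm\delta_t\|^2}{w_t}+4L\Lambda(w)\le CR.
$$
Take a realization $w^*$ satisfying this bound, and put $\bm b^*=(S_{w^*}\otimes I)\bm b$. Its differences vanish where $w^*$ does. The first term in the brackets equals $\|\bm b-\bm b^*\|^2+\sum_t\|(D\bm b^*)_t\|^2/w^*_t$, so the claim follows from (A1).
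\end{proof}

For the rest of the analysis, put
\begin{gather*}
s=|w^*|_0,\qquad\bm r=\bm\mu-\Phi\bm b^*,\qquad\bm e=\eps+\bm r,\qquad q=2b_\sigma+\|\bm e\|^2,\\
u_w=\frac{Q_w-\|\bm e\|^2}{q},\qquad F(w)=\ell(w)+\nu\log(1+u_w).
\end{gather*}
In both theorems $R=o(N)$. We work on events of probability tending to one on which $q/N\to1$ and the bound of Lemma~\ref{lem:noise} holds. Also $\nu/N\to1$.

By \eqref{post}, the posterior of $w$ is proportional to $e^{-F/2}\,\Pi(dw)$. Suppose that a set $\cW$ satisfies $\sup_{\cW}F-2\log\Pi(\cW)\le F_0$. Then $\Ep e^{F/2}=(\int e^{-F/2}d\Pi)^{-1}\le e^{F_0/2}$. Since $\ell\ge0$, we have $1+u_w\le e^{F/\nu}$, and Jensen's inequality gives
\begin{equation}\label{gibbs}
\Ep F\le F_0,\qquad\Ep u_w\le e^{F_0/\nu}-1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
\textbf{Step 1: Prior mass.}
Let $\cW=\{w:w^*_t\le w_t\le2w^*_t+T^{-2m}\text{ for all }t\}$. On this set, $Q_w\le\|\bm e\|^2+\pen_{w^*}(\bm b^*)$, and $\Lambda(w)\le2\Lambda(w^*)+C$ by Lemma~\ref{lem:basic}$(i)$ and $(iv)$. Thus $F\le\ell+\nu u_w\le CR$ on $\cW$.

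The event $\tau\in[T^{-m-1},2T^{-m-1}]$ has prior probability at least $cT^{-m-1}$. Fix such a $\tau$. A coordinate with $w^*_t=0$ meets its constraint if $\lambda_t\le T/2$, which has probability at least $1-2/T$. A coordinate with $w^*_t>0$ meets it if $\lambda_t\in[l_t/\sqrt2,l_t]$, where $l_t=(2w^*_t+T^{-2m})^{1/2}/\tau\ge1$. This has probability at least $c/l_t\ge cT^{-m-1}(1+w^*_t)^{-1/2}$. By Lemma~\ref{lem:basic}$(ii)$ and $\log T=o(L)$,
$$
-\log\Pi(\cW)\le C(s+1)\log T+\Lambda(w^*)\le CR.
$$
Hence \eqref{gibbs} yields $\Ep F\le CR$ and $\Ep u_w\le CR/N$.

\textbf{Step 2: A bound valid for all weights.}
Fix $\kappa<\kappa'<\kappa''<\kappa_k$. Let $\bm v=\widehat{\bm b}_w-\bm b^*$ and $X_w^2=\|\Phi\bm v\|^2+\pen_w(\widehat{\bm b}_w)$. Obtain $\bar w$ from $w$ by adding $x>0$ on the support of $w^*$. Then $d(\bar w)\le d(w)+s$, because the terms $p_t$ in the proof of Lemma~\ref{lem:thin} are at most one on that support and do not increase outside it. The Cauchy--Schwarz inequality and Lemma~\ref{lem:noise} give
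$$
(\eps^\top\Phi\bm v)^2\le\kappa'L\{d(w)+s+m\}\,\{\|\Phi\bm v\|^2+\pen_{\bar w}(\bm v)\}.
$$
The differences of $\bm b^*$ vanish outside the support of $w^*$, so $\lim_{x\to\infty}\pen_{\bar w}(\bm v)\le\pen_w(\widehat{\bm b}_w)$. Therefore $|\bm e^\top\Phi\bm v|\le Z_wX_w$, where
$$
Z_w=[\kappa'L\{d(w)+s+m\}]^{1/2}+\|\bm r\|,\qquad Z_w^2\le\kappa''Ld(w)+CR.
$$
Since $Q_w-\|\bm e\|^2=X_w^2-2\bm e^\top\Phi\bm v$, we obtain
\begin{equation}\label{basic}
qu_w\ge-Z_w^2,\qquad X_w^2\le2qu_w+4Z_w^2.
\end{equation}

\textbf{Step 3: Degrees of freedom.}
Uniformly in $w$, $Z_w^2\le C(LT+R)=o(N)$. By \eqref{compare}, \eqref{basic} and Theorem~\ref{thm:ineq}, for large $T$,
$$
F(w)\ge(1-o(1))L\Lambda(w)-(1+o(1))Z_w^2\ge\tfrac12(\kappa_k-\kappa'')Ld(w)-CR.
$$
Step 1 now gives $L\,\Ep d(w)\le CR$. Hence $\Ep Z_w^2\le CR$, and \eqref{basic} gives $\Ep X_w^2\le CR$ and $\Ep(u_w)_+\le CR/N$.

\textbf{Step 4: Conclusion.}
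By \eqref{post},
$$
\Ep\|\Phi\bm b-\bm\mu\|^2=\Ep\|\Phi\widehat{\bm b}_w-\bm\mu\|^2+\frac q{\nu-2}\Ep[(1+u_w)\tr H_w].
$$
The first term is at most $2\Ep X_w^2+2\|\bm r\|^2\le CR$. For the second, $\tr H_w\le LT$ and $\tr H_w\le CL\{d(w)+m\}$. It is therefore at most $CL\{\Ep d(w)+m\}+CLT\,\Ep(u_w)_+\le CR$. The bound for $\widehat{\bm\mu}$ follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Here $R=o(LT)$, so $\Lambda(w^*)+s=o(T)$ and $\|\bm r\|^2+\pen_{w^*}(\bm b^*)=o(LT)$. Let $I_f$ denote the left side of \eqref{failcond}. Choose $\eta,c_0>0$ with $(1+\eta)\bar\Lambda(x)\le I_f-3c_0$.

\textbf{Step 1: The noise favors constant weights.}
The matrix $S_{x\bm1}=x(xI+D^\top D)^{-1}$ differs from the circulant $x(xI+A_1)^{-1}$ by a matrix of rank at most $m$ and norm at most one. In the Fourier basis, the diagonal entries of $\mathcal T(f)$ are Fej\'er means of the even extension of $f$, and these converge uniformly. Hence $\tr(S_{x\bm1}\Gamma_0)/T\to I_f$. By \eqref{compare}, \eqref{hw} and the bound on $\bm r$, $\bm e^\top H_{x\bm1}\bm e/(LT)\to I_f$ in probability.

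Let $\cW=\{w:w^*_t+x\le w_t\le(1+\eta)(w^*_t+x)\text{ for all }t\}$. We use
\begin{equation}\label{split}
\frac{\|\bm v+\bm v'\|^2}{w+w'}\le\frac{\|\bm v\|^2}{w}+\frac{\|\bm v'\|^2}{w'}.
\end{equation}
On $\cW$, it gives $\pen_w(\bm b^*+\bm b)\le\pen_{w^*}(\bm b^*)+\pen_{x\bm1}(\bm b)$, and so
$$
Q_w\le\|\bm e\|^2-\bm e^\top H_{x\bm1}\bm e+\pen_{w^*}(\bm b^*).
$$
Also $\Lambda(w)\le(1+\eta)T\bar\Lambda(x)+o(T)$ by Lemma~\ref{lem:basic}$(i)$ and \eqref{szego}. Therefore $F\le\ell+\nu u_w\le-2c_0LT$ on $\cW$, with probability tending to one.

Given $\tau\in[1,2]$, coordinate $t$ meets its constraint with prior probability at least $c(1+w^*_t)^{-1/2}$. By Lemma~\ref{lem:basic}$(ii)$, $-\log\Pi(\cW)=O(T)=o(LT)$. We may thus take $F_0=-c_0LT$ in \eqref{gibbs}. Since $LT/N\to0$, this gives $\Ep Q_w\le\|\bm e\|^2-c_0LT/2$.

\textbf{Step 2: The posterior mean.}
By Jensen's inequality, $\|\bm y-\widehat{\bm\mu}\|^2\le\Ep\|\bm y-H_w\bm y\|^2\le\Ep Q_w$. Let $H_\infty$ be the projection onto the range of $\Phi$, and let $\bm v=\widehat{\bm\mu}-\Phi\bm b^*$, which lies in that range. Then
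$$
c_0LT/2\le\|\bm e\|^2-\|\bm e-\bm v\|^2\le2\|H_\infty\bm e\|\,\|\bm v\|.
$$
Letting $w\to\infty$ in Lemma~\ref{lem:noise} shows that $\|H_\infty\bm e\|^2\le CLT$. Hence $\|\bm v\|^2\ge cLT$, and the claim follows from $\widehat{\bm\mu}-\bm\mu=\bm v-\bm r$.

Finally, a constant $f>\kappa_k$ satisfies \eqref{failcond} by the definition of $\kappa_k$. As $x\to0$, the probability density $x/\{\pi\bar d(x)(x+a(\omega))\}$ concentrates at $\omega=0$, so $I_f/\bar d(x)\to f(0)$. Proposition~\ref{prop:val}$(ii)$ then gives \eqref{failcond} when $f(0)>2m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate} $(i)$]
By Theorem~\ref{thm:oracle}, it suffices to show that $\cR\le CLJ$ on $\mathcal B_j(V)$.

\textbf{Step 1: Sparse differences.}
For an array $\bm v=(\bm v_1,\ldots,\bm v_{T-m})$, let $\mathcal C(\bm v)=\inf_w\{\sum_t\|\bm v_t\|^2/w_t+L\Lambda(w)\}$. This is subadditive by \eqref{split} and Lemma~\ref{lem:basic}$(i)$. Suppose that $\bm v$ has at most $r$ nonzero entries and $\sum_t\|\bm v_t\|\le V'$. Taking $w_t=\|\bm v_t\|V'/(Lr)$ in Lemma~\ref{lem:basic}$(iv)$ gives
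\begin{equation}\label{cost}
\mathcal C(\bm v)\le CLr\log\Big(2+\frac{T^{2m-1}V'^2}{Lr^{2m+1}}\Big).
\end{equation}

\textbf{Step 2: An adaptive partition.}
We use a partition of the kind introduced by Birman and Solomyak (1967). Let $\Phi\bm b\in\mathcal B_j(V)$. Put $\bm\gamma_t=(D_j\bm b)_t$, extended by zero to $\mathbb Z$, and $V_I=\sum_{t\in I}\|\bm\gamma_t\|$. Start from $\{1,\ldots,2^p\}$ with $T\le2^p<2T$, and halve an interval $I$ whenever $|I|>1$ and $|I|^{2j-1}V_I^2>L$.

There are at most $2T/h$ final intervals of length $h$. For $h<2^p$, counting their parents also bounds their number by $2V(2h)^{j-1/2}/\sqrt L$. With $\theta_h=hJ/T$, their number is therefore at most
$$
r_h=CJ\min(\theta_h^{-1},\theta_h^{1/2}).
$$

\textbf{Step 3: Smoothing on each interval.}
Let $p_h$ be the probability mass function of a sum of $m-j$ independent uniform variables on $\{0,\ldots,h-1\}$, where an empty sum is zero. Consider a final interval $I$ of length $h$ with left endpoint $t_I$. Choose $\bm c_0,\ldots,\bm c_{j-1}\in\mathbb R^L$ so that
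$$
\widetilde{\bm\gamma}^I_t=\sum_{i=0}^{j-1}\bm c_i\,p_h(t-t_I-ih)
$$
and $\bm\gamma_t1_I(t)$ have the same sums against $\{(t-t_I)/h\}^l$ for $0\le l<j$. The matrix of this system is a unit triangular matrix with bounded entries times a fixed Vandermonde matrix. Hence $\|\bm c_i\|\le CV_I$.

The difference $\bm\gamma1_I-\widetilde{\bm\gamma}^I$ has $j$ vanishing moments. It is thus the $j$th difference of a sequence $\bm\rho^I$ supported in $[t_I,t_I+Ch]$, with $\|\bm\rho^I_t\|\le Ch^{j-1}V_I$. If $h=1$, then $\bm\rho^I=\bm0$. Otherwise the stopping rule gives $\|\bm\rho^I\|^2\le Ch^{2j-1}V_I^2\le CL$. For fixed $h$ the supports have bounded overlap. Therefore $\widetilde{\bm b}=\bm b-\sum_I\bm\rho^I$, restricted to $1\le t\le T$, satisfies
$$
\|\bm b-\widetilde{\bm b}\|\le C\sum_h\sqrt{Lr_h}\le C\sqrt{LJ}.
$$

The $(m-j)$th difference of $p_h$ has $m-j+1$ nonzero entries, whose absolute values sum to $(2/h)^{m-j}$. So the intervals of length $h$ contribute to $D\widetilde{\bm b}$ an array with at most $Cr_h$ nonzero entries and total norm at most $Ch^{j-m}V$. Since $T^{2m-1}h^{2(j-m)}V^2/L=\theta_h^{2(j-m)}J^{2m+1}$, subadditivity and \eqref{cost} give
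$$
\mathcal C(D\widetilde{\bm b})\le CL\sum_hr_h(1+|\log\theta_h|)\le CLJ.
$$
Together with (A1), the last two displays prove $\cR(\Phi\bm b)\le CLJ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate} $(ii)$]
Let $h=\lfloor T/J\rfloor$. Let $g$ be a smooth function that is positive on $(0,1)$ and zero elsewhere. Consider
$$
\bm b_t=\frac{\alpha}{\sqrt h}\sum_{i=1}^{\lfloor J\rfloor}g\Big(\frac{t-1/2}{h}-i+1\Big)\bm\omega_i,\qquad\bm\omega_i\in\{-1,1\}^L.
$$
Then $\sum_t\|(D_j\bm b)_t\|\le C\alpha\sqrt L\,Jh^{1/2-j}\le V$ for a small constant $\alpha$. The squared distance between two of these trends is comparable to $\alpha^2$ times the Hamming distance between their signs. Changing one sign gives a Kullback--Leibler divergence of at most $C\alpha^2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of the $L\lfloor J\rfloor$ signs has expected Hamming error at least $cLJ$ at some vertex. As this error is at most $LJ$, it exceeds $cLJ/2$ with probability at least $c/2$. Apply this to the vertex nearest to a given estimator of $\bm\mu$.
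\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Agapiou, S., I. Castillo, and P. Egels (2025). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.

Banerjee, S. (2022). Horseshoe shrinkage methods for Bayesian fusion estimation. \emph{Computational Statistics \& Data Analysis} 174, 107450.

Birman, M. S. and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik} 73, 331--355.

Buyarov, V. S. and E. A. Rakhmanov (1999). Families of equilibrium measures in an external field on the real axis. \emph{Sbornik: Mathematics} 190, 791--802.

Carvalho, C. M., N. G. Polson, and J. G. Scott (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

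Derezi\'nski, M., F. Liang, and M. W. Mahoney (2020). Exact expressions for double descent and implicit regularization via surrogate random design. \emph{Advances in Neural Information Processing Systems} 33.

Derezi\'nski, M., M. K. Warmuth, and D. Hsu (2018). Leveraged volume sampling for linear regression. \emph{Advances in Neural Information Processing Systems} 31.

Faulkner, J. R. and V. N. Minin (2018). Locally adaptive smoothing with Markov random fields and shrinkage priors. \emph{Bayesian Analysis} 13, 225--252.

Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

Kenyon, R. and A. Okounkov (2006). Planar dimers and Harnack curves. \emph{Duke Mathematical Journal} 131, 499--524.

Kenyon, R., A. Okounkov, and S. Sheffield (2006). Dimers and amoebae. \emph{Annals of Mathematics} 163, 1019--1056.

Krivobokova, T. and G. Kauermann (2007). A note on penalized spline smoothing with correlated errors. \emph{Journal of the American Statistical Association} 102, 1328--1337.

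Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. \emph{Annals of Statistics} 25, 387--413.

Mascaretti, A. and D. R. Kowal (2026). Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802.

Mikhalkin, G. and H. Rullg\aa rd (2001). Amoebas of maximal area. \emph{International Mathematics Research Notices} 2001, 441--451.

Opsomer, J., Y. Wang, and Y. Yang (2001). Nonparametric regression with correlated errors. \emph{Statistical Science} 16, 134--153.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.

Song, Q. and G. Cheng (2020). Bayesian fusion estimation via $t$ shrinkage. \emph{Sankhya A} 82, 353--385.

Thouless, D. J. (1972). A relation between the density of states and range of localization for one dimensional random systems. \emph{Journal of Physics C} 5, 77--81.

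Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. \emph{Annals of Statistics} 42, 285--323.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and J. H. van Zanten (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics} 36, 1435--1463.

Wakayama, T. and S. Sugasawa (2021). Trend filtering for functional data. arXiv:2104.02456.

Wakayama, T. and S. Sugasawa (2022). Functional horseshoe smoothing for functional trend estimation. arXiv:2204.09898.

\endgroup
\end{document}
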